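# A Scalar Load Index for Single-Leg Yield Management with Class-Dependent Cancellations: Uniform Loss Bounds and Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cancellation rates depend on the fare class and the booking time, the exact state of the single-leg overbooking problem is the whole list of reservations. We show that one number can replace this list at a small loss. It is the *load*, the expected number of current ticket holders who will show up. We assume that requests are independent, that the bumping cost is convex and at most one per passenger, and that the cancellation rates satisfy a timing condition met by the standard uniform and exponential models. If $N$ requests are expected, there exist booking limits on the rounded load that earn within $O(N^{1/4}\log^{3/4}N)$ of the optimal full-state policy. The constant depends only on the timing condition, and not on the fares or the number of classes. No policy based on the load improves the exponent $1/4$ in the worst case. With a linear bumping cost, capacity of order $N$, and no-show probabilities bounded below, the loss falls to $O(\log^{3/2}N)$. Policies based on the number of bookings, or on the payload index of Gosavi (2004), can lose order $\sqrt N$. The limits come from a one-dimensional dynamic program and a rule for resolving near ties. We prove that a good rule exists, and give an explicit rule whose extra loss is bounded in terms of the volume of near ties.

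**Keywords:** yield management, overbooking, state aggregation, approximate dynamic programming

## 1. Introduction

Yield management is the problem of deciding which requests for seats to accept when customers pay different fares and some of them later cancel. If all customers cancel in the same way, the number of reservations is a sufficient state, and the problem is a small Markov decision problem. If cancellations depend on the class, the state needs one coordinate per class (Subramanian, Stidham, & Lautenbacher, 1999). If they also depend on the booking time, it must record every reservation.

Gosavi (2004) studied this last model with reinforcement learning (RL). To make learning possible, he compressed the reservations into one number, a fare-weighted "payload index" found by experiment. The resulting policies outperformed a standard industry heuristic. His convergence analysis concerns the exact state, so it leaves open the question on which the application rests. Can a single number carry the information needed for near-optimal control, and if so, which number?

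We answer this question for the *load*, the conditional expectation of the number of ticket holders who will show up. Let $N$ be the expected number of requests, and measure money in units of the largest marginal bumping cost. Loss is measured against the best policy that sees the entire history. For independent requests, a convex bumping cost, and a condition on the timing of cancellations (Assumption A), we prove the following.

1. Some class- and time-dependent booking limits on the rounded load lose $O(N^{1/4}\log^{3/4}N)$ (Corollary 1).
2. On some instances, every policy based on the load loses $\Omega(N^{1/4})$ (Theorem 3).
3. With a linear bumping cost, capacity of order $N$, and no-show probabilities bounded below, some such limits lose $O(\log^{3/2}N)$ (Corollary 2).
4. On some instances, every policy based on the payload index and the number of bookings loses $\Omega(\sqrt N)$, even if it knows the time (Theorem 1).

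The upper bounds hold for any number of classes and need no separation between fares. For class-dependent cancellations during the booking horizon, the best published guarantee known to us is $O(\sqrt N)$ (Dai, Kleywegt, & Xiao, 2019).

The main obstacle is that the load determines the mean of the number of show-ups, but neither its variance nor when that variance is resolved. An optimal policy can change both substantially by substituting one class for another, and it can do so in response to past events. We show that such substitutions can be fixed before sales begin, at little cost. The adaptive corrections that remain have expected volume only about $\sqrt N$, too small to disturb the variance much.

Items 1 and 3 are existence statements, since we do not give an efficient way to choose the substitutions. Theorem 2(b) bounds the loss of a fully explicit policy.

The rest of the paper is organized as follows. Section 2 describes the framework, and Section 3 a scalar model of it. Section 4 presents the policy. Section 5 returns to the airline case study and reviews earlier work. Section 6 contains the loss analysis, and Section 7 concludes.

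## 2. The yield management framework

Requests arrive at epochs $t=1,\dots,T$, and the flight departs at time $T+1$. Each epoch brings at most one request, whose class belongs to a finite set. The class probabilities are known and may vary with $t$. The expected number of requests is $N\ge3$. Our bounds do not involve $T$, so the time grid may be arbitrarily fine.

A request at epoch $s$ has a *net revenue* $r_s$, equal to its fare less its expected refund. It also has a bounded, piecewise continuous *cancellation rate* $\mu_s(u)$, which is zero for $u\le s$. Both are determined by $s$ and the class. No-shows are cancellations in the last interval $(T,T+1]$.

We attach a cancellation time to every request, whether or not it is accepted, and let $I_s(u)$ indicate that this time exceeds $u$. The pairs (class, cancellation time) are independent across epochs. Put

$$S_s(u)=e^{-\int_s^u\mu_s},\qquad q_s(u)=e^{-\int_u^{T+1}\mu_s},\qquad q_s=q_s(s),\qquad \rho_s=r_s/q_s .$$

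Thus $q_s(u)$ is the probability that a reservation still held at time $u$ shows up. We call $\rho_s$ the *yield* of the request. At an empty epoch, $r_s$, $q_s(\cdot)$ and $\mu_s$ are zero. Since $S_s(u)q_s(u)=q_s$ and $\frac{d}{du}q_s(u)=\mu_s(u)q_s(u)$, we have

$$\int_s^{T+1}S_s(u)\mu_s(u)q_s(u)^2\,du=q_s(1-q_s).\tag{1}$$

A policy chooses $a_t\in\{0,1\}$ knowing all requests and cancellations so far. If $Y$ passengers show up, the airline pays $f(Y)$, where $f$ is convex, nondecreasing and 1-Lipschitz on $\mathbb R$. The usual example is $f(x)=(x-C)^+$, with $C$ the capacity. The expected profit is

$$J=E\Big[\sum_t r_ta_t-f(Y)\Big].$$

Let $J^*$ be its supremum over all policies. The *loss* of a policy is $J^*-J$. For repeated flights, the long-run average reward is $J/(T+1)$.

### 2.1. *The load*

The load at time $u$ is

$$X(u)=\sum_{s\le u}a_sI_s(u)q_s(u).$$

It is a martingale between epochs, and $X(T+1)=Y$.

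A *load policy* decides at epoch $t$ using only $t$, the class of the request, $X(t-)$, and independent randomization. A *load booking-limit policy* has fixed numbers $b_{it}$, possibly infinite. It accepts class $i$ at epoch $t$ exactly when $X(t-)$, rounded to the nearest integer, is at most $b_{it}$.

### 2.2. *Timing of cancellations*

Define

$$R=\int_0^{T+1}\Big(\sum_sE[\mu_s(u)^2]\Big)^{1/2}du .$$

*Assumption A:* $R\le\eta\sqrt N$ for a constant $\eta$.

Suppose, for example, that all rates are at most $h/T$ on $[0,T]$ and at most $h$ on $(T,T+1]$. Then $\eta=2h$ works for any demand pattern. Uniform cancellation times are treated in Section 5.2. The assumption can fail when each customer cancels only in a short interval peculiar to that customer.

## 3. A scalar model

In Sections 3 and 4 and in Theorem 2, we take $f'$ to be $\kappa$-Lipschitz, where $1/N\le\kappa\le1$. Other penalties will be handled by smoothing.

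Two conventions remove ties. First, each epoch receives an independent uniform *tag*, and a small multiple of the tag is added to the yield. Yields then have no atoms. Second, $f$ is replaced by a convex combination of $f$ and $\kappa^{-1}\ln(1+e^{\kappa x})$, with a small weight on the latter, so that it is strictly convex. We take these perturbations small enough to change the profit of every policy by at most $\kappa$. This error is absorbed in our bounds. The tags also supply any randomization a policy needs.

A *plan* $\alpha$ assigns a decision $\alpha_t\in\{0,1\}$ to each epoch, class and tag, without reference to the history. In the scalar model, cancellations are replaced by an exogenous process $\Xi^\alpha$ that is independent of the requests. It is the compensated Poisson jump process with generator

$$\mathcal G^\alpha_u\phi(x)=\sum_{s<u}E\Big[\alpha_sS_s(u)\mu_s(u)\big\{\phi(x-q_s(u))-\phi(x)+q_s(u)\phi'(x)\big\}\Big].\tag{2}$$

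Its jumps occur at the mean rates produced by following $\alpha$. It has mean zero and independent increments. By (1), its total variance is $\sum_sE[\alpha_sq_s(1-q_s)]$.

The scalar model permits fractional acceptance and charges $c$ per unit of load for departing from the plan. Its value functions, just before and just after an epoch, are given by $\tilde V_{T+1}=-f$ and

$$\begin{aligned}
V_{t-1}(x)&=E\,\tilde V_t\big(x+\Xi^\alpha(t)-\Xi^\alpha(t-1)\big),\\
\tilde V_t(x)&=E\max_{0\le a\le1}\big\{r_ta-c\,q_t|a-\alpha_t|+V_t(x+q_ta)\big\}.
\end{aligned}\tag{3}$$

We write $U^\alpha_t$ for $V_t$ when $c=-\kappa/2$, and $L^\alpha_t$ when $c=5\kappa$. These will supply upper and lower bounds on the true profit. The *bid price* is $\lambda_t=-V_t'$. The state of the scalar model just after epoch $t$ is denoted by $\bar X_t$.

**Lemma 1.** *For every plan and every real $c$:*

*(i) The functions $-V_t'$ and $-\tilde V_t'$ are nondecreasing, $\kappa$-Lipschitz, and take values in $[0,1]$.*

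*(ii) Along an optimal trajectory, $\ell_t=\lambda_t(\bar X_t)$, with $\ell_{T+1}=f'(\bar X_{T+1})$, is a martingale. At a request, $a_t>0$ implies $\ell_t\le\rho_t+|c|$, and $a_t<1$ implies $\ell_t\ge\rho_t-|c|$.*

*(iii) If $\alpha$ and $\alpha'$ agree after epoch $\tau$, their functions $V_\tau$ differ by at most $\frac\kappa2\sum_{s\le\tau}E[q_s|\alpha_s-\alpha_s'|]$.*

**Proof:** The reward in (3) is affine in $q_ta$, with slope $\rho'=\rho_t+c(2\alpha_t-1)$. Suppose (i) holds for $V_t$. The negative derivative in $x$ of the maximum in (3) is then the median of $\lambda_t(x)$, $\rho'$ and $\lambda_t(x+q_t)$. This median equals $\lambda_t(x+q_ta)$ at a maximizing $a$. Medians and expectations preserve the properties in (i), so (i) follows by backward induction.

Differentiating (3) now gives the martingale property. The two implications in (ii) are the first-order conditions for $a$.

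For (iii), compare both plans with $\min(\alpha,\alpha')$. Passing from this plan to $\alpha$ adds independent mean-zero noise of total variance at most $\sum_sE[q_s(\alpha_s-\alpha_s')^+]$. By (i), adding variance $v$ in one step changes the value by at most $\kappa v/2$. The steps of (3) do not enlarge errors in the supremum norm, so these errors add. □

## 4. The load policy

For $z\in\mathbb R$ and $0\le t\le T$, define

$$\Lambda_t(z)=\sum_{s>t}E[q_s\mathbf 1\{\rho_s>z\}],\qquad x_t(z)=(f')^{-1}(z)-\Lambda_t(z),\qquad D=4\sqrt{N\ln N}.$$

The inverse is $-\infty$ below the range of $f'$ and $+\infty$ above it. The map $x_t$ is continuous and nondecreasing, onto the extended real line. If the future were replaced by its mean, $x_t(z)$ would be the load at which the bid price equals $z$. The details of the policy are in figure 1.

> **Step 1:** Find $y_-<y_+$ with $x_0(y_\pm)=\pm2D$.
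>
> **Step 1a:** If $y_+-y_-\ge4\kappa$, set $\tau=0$ and $y=(y_-+y_+)/2$.
>
> **Step 1b:** Otherwise, set $z_\pm=y_\pm\pm2\kappa$. Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $x_t(z_+)-x_t(z_-)\ge4D$. Choose $y\in[y_-,y_+]$ so that $x^\circ=\Lambda_0(y)-\Lambda_\tau(y)$ satisfies
> $$x_\tau(z_-)+2D\le x^\circ\le x_\tau(z_+)-2D.\tag{4}$$
>
> **Step 2:** Choose a plan $\alpha$. The default is the *threshold plan* $\beta_t=\mathbf 1\{\rho_t>y\}$.
>
> **Step 3:** Solve (3) for this plan with $c=5\kappa$, obtaining the bid prices $\lambda_t$.
>
> **Step 4:** At epoch $t$ in the real system, take any $\hat x$ within distance 1 of $X(t-)$. Accept the request exactly when
> $$\rho_t+3\kappa(2\alpha_t-1)\ge\lambda_t(\hat x).$$

*Figure 1.* A booking policy based on the load.

*Comment 1.* Step 1b is well defined. The epoch $t=0$ meets the condition defining $\tau$. The quantity $x^\circ=x_\tau(y)-x_0(y)$ is continuous in $y$. It is at least the left side of (4) at $y_-$ and at most the right side at $y_+$, and the interval in (4) is nonempty.

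*Comment 2.* Let $\hat x$ be the rounded load. Since $\lambda_t$ is nondecreasing, each fixed sequence of tags turns Step 4 into a load booking-limit policy. At least one such sequence earns as much as the average over tags.

*Comment 3.* Given the bid prices, the plan affects a decision only when the yield is within $3\kappa$ of the bid price.

## 5. Case study

### 5.1. *Literature overview*

Dynamic overbooking with one class was studied by Rothstein (1971) and Chatwin (1998). Subramanian et al. (1999) treated several classes and obtained a one-dimensional model when cancellations do not depend on the class. Charging expected refunds at the time of sale follows their work. Erdelyi and Topaloglu (2010) used a scalar aggregation for class-dependent no-shows, without a guarantee. Losses of order $\sqrt N$ were established on networks by Kunnumkal, Talluri, and Topaloglu (2012) for no-shows, and by Dai et al. (2019) for cancellations and no-shows.

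The closest work is that of Freund and Zhao (2022), who rank classes by yield and prove bounded loss on one leg. Their benchmark knows all future requests and is therefore stronger than ours. However, their model has no cancellations before departure, and their policy keeps a count for each class. Their constant also depends on the instance, and they show that ranking by yield can lose order $\sqrt N$ when yields are nearly tied. Neither their theorem nor ours contains the other.

Two of our tools have clear precedents. Akan and Ata (2009) developed the martingale property of optimal bid prices. Braverman, Gurvich, and Huang (2020) bound approximation errors in dynamic programs by comparing generators.

### 5.2. *Uniform cancellation times*

In Gosavi (2004), demand is stationary. A customer of class $i$ cancels with probability $p_i\le p<1$, at a time uniform between sale and departure. On our grid, each epoch has a request with probability $N/T$, and

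$$\mu_s(u)\le\frac{p}{(1-p)(T+1-s)}.$$

Since $\sum_{s<u}(T+1-s)^{-2}\le2/(T+1-u)$, integration gives $R\le4p\sqrt N/(1-p)$. Assumption A therefore holds for any number of classes. His experiments have $p\le0.3$, for which $\eta=2$ suffices. Adding no-shows at rates at most $h$ raises $\eta$ by at most $h$.

### 5.3. *The payload index*

Up to scale, the payload index is the sum of the fares of the reservations held. It cannot distinguish customers who pay alike but cancel differently.

**Theorem 1.** *There are three-class instances with arbitrarily large $N$, with $f(x)=(x-C)^+$ and $R\le\sqrt N$, on which the following holds. Every policy that uses only the epoch, the class of the request, the number of reservations and the payload index has loss $\Omega(\sqrt N)$.*

The proof is in Appendix A.2.

## 6. Loss analysis

We now state the main result. The letter $K$ and the symbol $O(\cdot)$ denote absolute constants and absolute bounds from here on.

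**Theorem 2.** *In the model of Section 2, suppose that $f'$ is $\kappa$-Lipschitz, with $1/N\le\kappa\le1$.*

*(a) For some plan, the policy of figure 1 has loss at most*

$$K\kappa\big(\sqrt N\ln^{3/2}N+R\big).$$

*The same bound holds for some load booking-limit policy.*

*(b) For the threshold plan, the bound holds with the additional term $\kappa M/2$, where $M=\sum_tE[q_t\mathbf 1\{|\rho_t-y|\le\kappa/2\}]$.*

**Corollary 1.** *Under Assumption A, for any convex, nondecreasing, 1-Lipschitz $f$, some load booking-limit policy has loss at most $K(1+\eta)N^{1/4}\ln^{3/4}N$.*

**Corollary 2.** *Let Assumption A hold, and let $f(x)=(x-C)^+$ with an integer $C\ge\max(2,\gamma N)$, where $0<\gamma\le1$. Suppose that every reservation held at time $T$ is a no-show with probability at least $\nu\in(0,1/2]$. Then some load booking-limit policy has loss at most $K(1+\eta)(\nu\gamma)^{-1/2}\ln^{3/2}N$.*

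**Theorem 3.** *There are four-class instances with arbitrarily large $N$, with $f(x)=(x-C)^+$ and $R\le3\sqrt N$, on which every load policy has loss $\Omega(N^{1/4})$.*

*Remark 1.* For fixed $\eta\ge3$, Corollary 1 and Theorem 3 determine the worst-case cost of keeping only the load, up to a factor of order $\ln^{3/4}N$.

*Remark 2.* Corollary 2 uses $\kappa$ of order $N^{-1/2}$. If yields are spread out enough that $M=O(\kappa N)$, the explicit threshold plan attains the same order of loss.

The corollaries and Theorem 3 are proved in the appendices. For Theorem 2 we use two standard results.

*Bernstein's inequality* (Freedman, 1975; Shorack & Wellner, 1986). Let $A$ be a martingale that starts at zero and has independent increments, jumps bounded by 1, and total variance at most $N$. Then

$$P(\sup|A|>D)\le2\exp\Big(-\frac{D^2}{2N+2D/3}\Big)\le2N^{-4}=:\varepsilon.\tag{5}$$

Note that $\varepsilon\le\kappa/10$. The inequality applies to the centered load accepted by any plan, with or without the noise $\Xi^\alpha$ of any other plan. Indeed, the total variance is at most $\sum_sE[q_s^2+q_s(1-q_s)]\le N$. By the Cauchy–Schwarz inequality, at any fixed time,

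$$E\big[(|A|+2D)\mathbf 1\{|A|>D\}\big]\le3\sqrt{N\varepsilon}=O(\kappa D).\tag{6}$$

*Doob's upcrossing inequality* (Williams, 1991). The expected number of upcrossings of $[a,b]$ by a martingale $\ell$ up to time $t$ is at most $E(a-\ell_t)^+/(b-a)$.

### 6.1. *Comparison with the real system*

**Lemma 2.** *(a) With any plan $\alpha$, the policy of figure 1 earns at least $L_0^\alpha(0)-\kappa R$.*

*(b) Fix any policy, an epoch $\tau\ge0$, and a plan $\beta$. Let $\alpha$ be the random plan that equals $\beta$ after $\tau$ and, at each $s\le\tau$, is the acceptance rule that the policy uses given its history before $s$. Then*

$$J\le E\Big[\sum_{t\le\tau}r_ta_t+U^\alpha_\tau(X(\tau))\Big]+\kappa R .$$

**Proof:** We treat both parts together, with $\tau=0$ in (a). The plan is known at time $\tau$. In (2) and (3) it is held fixed, and expectations are over fresh requests.

For $t-1\le u<t$, put $V(u,x)=E\tilde V_t(x+\Xi^\alpha(t)-\Xi^\alpha(u))$. Then $(\partial_u+\mathcal G_u^\alpha)V=0$. By Lemma 1, $|\partial_x^2V|\le\kappa$ almost everywhere.

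Between epochs, the real load evolves by the operator (2) with the expectation removed and $\alpha_sS_s(u)$ replaced by $a_sI_s(u)$. For $0\le q\le1$,

$$\phi(x-q)-\phi(x)+q\phi'(x)=\int_0^1(q-v)^+\phi''(x-v)\,dv .$$

Put $g_s=\mu_s(u)(q_s(u)-v)^+$. The drift of $V(u,X(u))$ is therefore bounded in absolute value by

$$\kappa\int_0^1\Big|\sum_s\big(\alpha_sI_s(u)g_s-E[\alpha_sS_s(u)g_s]\big)\Big|\,dv+\frac\kappa2\sum_s|a_s-\alpha_s|I_s(u)\mu_s(u)q_s(u)^2 .$$

To bound the first term, reveal the requests in order, each together with its cancellation time. The rule $\alpha_s$ is determined by requests before $s$. The summands are thus martingale differences in $s$, with second moments at most $E\mu_s(u)^2$. Hence the expected time integral of the first term is at most $\kappa R$.

In the second term, a request's decision is independent of its own cancellation time, given its class. Also $a_s=\alpha_s$ for $s\le\tau$. By (1), the expected time integral of this term is at most $\kappa W/2$, where $W=\sum_{t>\tau}E[q_t|a_t-\alpha_t|]$.

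Next consider epoch $t$. Let $\Gamma_t(e)$ be the increase in $r_ta+V_t(X(t-)+q_ta)$ when $a$ moves a distance $e\in[0,1]$ from $\alpha_t$ toward $1-\alpha_t$. Dynkin's formula and (3) give

$$E\Big[\sum_{t>\tau}r_ta_t-f(Y)-V_\tau(X(\tau))\Big]=\sum_{t>\tau}E\Big[\Gamma_t(|a_t-\alpha_t|)-\max_e\{\Gamma_t(e)-cq_te\}\Big]+\mathcal E,\tag{7}$$

where $|\mathcal E|\le\kappa R+\kappa W/2$.

For $c=-\kappa/2$, choosing $e=|a_t-\alpha_t|$ shows that the sum on the right is at most $-\kappa W/2$. This proves (b).

For (a), let $c=5\kappa$ and $\Delta=(1-2\alpha_t)(\rho_t-\lambda_t(\hat x))$. Every point of $[X(t-),X(t-)+q_t]$ is within 2 of $\hat x$. Thus $|\Gamma_t(e)-q_te\Delta|\le2\kappa q_te$, and the maximum in (7) is at most $q_t(\Delta-3\kappa)^+$.

If Step 4 follows the plan, then $\Delta\le3\kappa$, and the summand is zero. If it departs from the plan, then $\Delta\ge3\kappa$, and the summand is at least $\kappa q_t$. The sum is therefore at least $\kappa W$, which proves (a). □

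### 6.2. *Bid prices and the volume of corrections*

**Lemma 3.** *For any plan and $c=-\kappa/2$,*

$$x\ge x_t(z)+D\ \Rightarrow\ \lambda_t(x)\ge z-\kappa,\qquad x\le x_t(z)-D\ \Rightarrow\ \lambda_t(x)\le z+\kappa .$$

**Proof:** Consider the first implication. If $x_t(z)=-\infty$, then $f'\ge z$, and the claim follows from the martingale property. Otherwise $z\in(0,1)$, and we may assume $z>\kappa$.

Run the optimal scalar policy from $(t,x)$. Suppose that $\ell_s<z-\kappa/2$ for all $t<s\le T+1$. By Lemma 1(ii), every request with yield above $z$ is fully accepted. Hence

$$\bar X_{T+1}\ge x+\Lambda_t(z)+A\ge(f')^{-1}(z)+D+A,$$

where $A$ is the centered load of those requests plus the noise after $t$. Since $f'(\bar X_{T+1})<z$, we must have $A<-D$. This has probability at most $\varepsilon$.

Stop the nonnegative martingale $\ell$ when it first reaches $z-\kappa/2$ or more. Optional stopping gives $\lambda_t(x)\ge(1-\varepsilon)(z-\kappa/2)\ge z-\kappa$. The second implication follows in the same way from $1-\ell$, with rejection in place of acceptance. □

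The next lemma is the key step. When few near ties remain, the optimal scalar policy departs little from a threshold plan, however many opportunities it has to do so.

**Lemma 4.** *Let $\alpha_t=\mathbf 1\{\rho_t>y\}$ for $t>\tau$. Suppose that $|x_\tau(y\pm2\kappa)-x|\le B$ for both signs, where $B\ge D$. Then*

$$U_\tau^\alpha(x)-L_\tau^\alpha(x)=O(\kappa B\ln N).$$

**Proof:** Run the policy that is optimal for $c=-\kappa/2$ from $(\tau,x)$. The same policy is feasible for $c=5\kappa$, so it suffices to prove

$$E\sum_{t>\tau}q_t|a_t-\alpha_t|=O(B\ln N).\tag{8}$$

Call a request *low* if $\rho_t\le y-2\kappa$, *high* if $\rho_t>y+2\kappa$, and *near* otherwise. The expected load of near requests after $\tau$ is at most $x_\tau(y+2\kappa)-x_\tau(y-2\kappa)\le2B$.

*The state stays in a band.* Put $Z_t=\bar X_t-x_t(y)$. Then $|Z_\tau|\le B$ and

$$Z_t=Z_\tau+A_t+\sum_{\tau<s\le t}q_s(a_s-\alpha_s),\tag{9}$$

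where $A$ is the centered planned load plus the noise after $\tau$. Let $F$ be the event that $\sup|A|\le D$ and that the total load of near requests is at most $3B$. By (5), $P(F)\ge1-2\varepsilon$.

If any part of a low request is accepted at $t$, then $\ell_t\le y-3\kappa/2$. Lemma 3 then gives $Z_t<D$. Apply (9) from the last such epoch, or from $\tau$ if there is none. On $F$ this gives $Z_t\le B+2D+3B\le6B$ at every epoch. Rejections of high requests give the opposite bound in the same way. Thus $|Z_t|\le6B$ on $F$.

*One range of yields.* For $g=2\kappa,4\kappa,8\kappa,\dots$, consider the low requests with yield in $(y-2g,\,y-g]$. Accepting any part of one forces $\ell_t\le y-3g/4$. Since $\ell_t\ge0$ and $y<1$, only $O(\ln N)$ values of $g$ matter.

If the expected load in this range after $\tau$ is below $7B$, the range contributes at most $7B$ to (8). Otherwise, let $t_g$ be the last epoch after which this expected load is at least $7B$. Epochs after $t_g$ contribute at most $7B+1$. On $F$,

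$$\bar X_{t_g}\ge x_{t_g}(y)-6B\ge x_{t_g}(y-2g)+D,$$

so Lemma 3 gives $\ell_{t_g}\ge y-2g-\kappa$. By Doob's inequality, the expected number of upcrossings of $[y-3g/4,\,y]$ by time $t_g$ is at most

$$\frac{5g/4+\kappa+2\varepsilon}{3g/4}\le3 .$$

The epochs up to $t_g$ with $\ell_t\le y-3g/4$ are therefore covered by intervals on which $\ell<y$, and the expected number of these intervals is at most four. Within such an interval, every high request is fully accepted. By (9), on $F$, the low load accepted during it is at most $12B+2D+3B\le17B$.

Each range thus contributes $O(B)$ on $F$. High requests are handled in the same way, using downcrossings. Finally, the second moment of the number of requests is at most $(N+1)^2$. The complement of $F$ therefore contributes at most $(N+1)\sqrt{2\varepsilon}\le1$ in total. This proves (8). □

### 6.3. *Proof of Theorem 2*

By Lemma 2(a) and Comment 2, part (a) follows if we find a plan $\alpha$ with

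$$L_0^\alpha(0)\ge J^*-\kappa R-O(\kappa D\ln N).\tag{10}$$

There are three cases. In the first two, the threshold plan $\beta$ satisfies (10), so part (b) follows as well.

*Case 1: Step 1a applies.* Here $|x_0(y\pm2\kappa)|\le2D$. Lemma 2(b) with $\tau=0$ gives $J^*\le U_0^\beta(0)+\kappa R$. Lemma 4 with $B=2D$ then gives (10).

*Case 2: Step 1b applies and $\tau=T$.* Every policy satisfies $EY=\sum_tE[q_ta_t]$. Hence

$$J^*\le\sum_tE(r_t-yq_t)^++\max_x\{yx-f(x)\}.$$

The maximum is attained at $x_T(y)$, and $|x_T(y)-x^\circ|=|x_0(y)|\le2D$. By (4), $|f'-y|\le6\kappa$ on $[x^\circ-2D,\,x^\circ+2D]$.

Following $\beta$ in the scalar model earns the same first sum, plus $E[y\bar X_{T+1}-f(\bar X_{T+1})]$. Here $\bar X_{T+1}-x^\circ$ satisfies (5) and (6), and $yx-f(x)$ is 1-Lipschitz. The shortfall is therefore $O(\kappa D)$, which gives (10).

*Case 3: Step 1b applies and $\tau<T$.* The width $x_t(z_+)-x_t(z_-)$ falls by at most one per epoch, so at $\tau$ it is at most $4D+1$. By (4), both $x_\tau(z_-)$ and $x_\tau(z_+)$ are within $3D$ of $x^\circ$.

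For a plan $\alpha$ that equals $\beta$ after $\tau$, define

$$G(\alpha)=\sum_{s\le\tau}E[(r_s-yq_s)\alpha_s],\qquad m(\alpha)=\sum_{s\le\tau}E[q_s\alpha_s],\qquad H^\alpha(x)=yx+U_\tau^\alpha(x).$$

Note that $m(\beta)=x^\circ$ and that $H^\alpha$ is concave. By Lemma 3 and (4),

$$|(H^\alpha)'(x)|\le7\kappa\quad\text{for }|x-x^\circ|\le D.\tag{11}$$

Lemma 3 also shows that this derivative is at most $-\kappa$ for $x\ge x^\circ+4D$, and at least $\kappa$ for $x\le x^\circ-4D$. Together with concavity, these facts give

$$H^\alpha(x)\le H^\alpha(x^\circ)+32\kappa D-\kappa|x-x^\circ|\quad\text{for all }x.\tag{12}$$

*Extracting a plan.* Take a policy with loss at most $\kappa$, and let $\alpha$ be its random plan from Lemma 2(b). The difference $X(\tau)-m(\alpha)$ is the sum of the terms $a_sI_s(\tau)q_s(\tau)-E[q_s\alpha_s]$. As in Lemma 2, these are martingale differences. The sum has mean zero and mean absolute value at most $\sqrt N$. Lemma 2(b) and (12) now give

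$$\begin{aligned}
J^*&\le E\big[G(\alpha)+H^\alpha(X(\tau))\big]+\kappa R+\kappa\\
&\le E\big[G(\alpha)+H^\alpha(x^\circ)-\kappa|m(\alpha)-x^\circ|\big]+\kappa R+O(\kappa D).
\end{aligned}$$

Fix a realization of $\alpha$ at which the last bracket is at least its mean.

Suppose $m(\alpha)>x^\circ$. The requests that $\alpha$ accepts and $\beta$ rejects then have expected load at least $m(\alpha)-x^\circ$. Using the tags, reject a part of them with exactly this load. If instead $m(\alpha)<x^\circ$, accept a corresponding part of the requests that $\beta$ accepts and $\alpha$ rejects.

The resulting plan $\alpha'$ has $m(\alpha')=x^\circ$. It also has $G(\alpha')\ge G(\alpha)$, because every change moves toward $\beta$. By Lemma 1(iii), $H^{\alpha'}(x^\circ)\ge H^\alpha(x^\circ)-\frac\kappa2|m(\alpha)-x^\circ|$. Therefore

$$J^*\le G(\alpha')+H^{\alpha'}(x^\circ)+\kappa R+O(\kappa D).\tag{13}$$

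*Using the plan.* Follow $\alpha'$ through epoch $\tau$ in the scalar model. This gives

$$L_0^{\alpha'}(0)\ge G(\alpha')+E\big[y\bar X_\tau+L_\tau^{\alpha'}(\bar X_\tau)\big],$$

where $\bar X_\tau-x^\circ$ satisfies (5) and (6).

Since $[y-2\kappa,y+2\kappa]\subset[z_-,z_+]$, Lemma 4 applies with $B=4D$ at every $x$ within $D$ of $x^\circ$. For these $x$, Lemma 4 and (11) give

$$yx+L_\tau^{\alpha'}(x)\ge H^{\alpha'}(x^\circ)-O(\kappa D\ln N).$$

The left side is 1-Lipschitz, so (6) accounts for the remaining values of $\bar X_\tau$. Combining this with (13) proves (10).

*The threshold plan.* Replace $\alpha'$ by $\beta$. By Lemma 1(iii), the quantity $G+H(x^\circ)$ changes by at least

$$\sum_{s\le\tau}E\big[q_s|\alpha_s'-\beta_s|\,(|\rho_s-y|-\kappa/2)\big]\ge-\kappa M/2 .$$

Thus (13) holds for $\beta$ with the extra term $\kappa M/2$. Since $m(\beta)=x^\circ$, the preceding step applies to $\beta$ unchanged. This proves (b) and completes the proof. □

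## 7. Conclusions

The exact state of the single-leg problem with class-dependent cancellations can have arbitrarily high dimension. Under a condition on the timing of cancellations, booking limits on one number nevertheless lose only about $N^{1/4}$, and this exponent is sharp for that number. With a linear bumping cost, capacity of order $N$ and no-shows in every class, the loss is polylogarithmic. These results support the use of a scalar index in Gosavi (2004). They also indicate that reservations should be weighted by their current show-up probabilities rather than by their fares.

We have not shown how to find a good plan efficiently when many yields are nearly tied, or that an RL algorithm using the load will find one. We also do not know whether Assumption A or the logarithmic factors can be removed.

## A. Appendices

### A.1. *Proofs of the corollaries*

**Proof of Corollary 1:** Let $w=N^{1/4}\ln^{3/4}N$, and let $f_w(x)$ be the average of $f$ over $[x-w/2,\,x+w/2]$. Then $0\le f_w-f\le w/8$, and $f_w'$ is $(1/w)$-Lipschitz. Apply Theorem 2 to $f_w$ with $\kappa=1/w$. Returning to $f$ adds at most $w/8$ to the loss. □

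**Proof of Corollary 2:** Scale down each rate on $(T,T+1]$ so that the probability of surviving that interval is divided by $1-\nu$. This does not increase $R$. Compensate by using the penalty

$$g(n)=E\big(\mathrm{Bin}(n,1-\nu)-C\big)^+,$$

with $g(n)=0$ for $n<0$. Every policy has the same profit as before, and the load up to time $T$ is divided by $1-\nu$.

The first differences of $g$ lie in $[0,1]$. Its second differences are $(1-\nu)^2P(\mathrm{Bin}(n,1-\nu)=C-1)$. This probability vanishes unless $n\ge C-1$, and a binomial point probability is at most the reciprocal of the standard deviation. The second differences are therefore at most

$$\kappa=\min\Big\{1,\sqrt{2/(\nu\gamma N)}\Big\}.$$

Interpolate $g$ linearly and average it over centered windows of length one. The result has a $\kappa$-Lipschitz derivative and is within $\kappa/8$ of $g$ at the integers. Apply Theorem 2 to this penalty. In Step 4, let $\hat x$ be the rounded original load divided by $1-\nu$, which is within 1 of the new load. Fixing the tags gives the required booking limits. □

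### A.2. *Proof of Theorem 1*

Each of the first $n$ epochs brings class 1 or class 2 with equal probability. Both pay a nonrefundable fare of 2. Class 1 always shows up, and class 2 is a no-show with probability $1/2$. The next $n$ epochs bring class 3, which pays $1/2$ and always shows up. Let $C=n$. Then $N=2n$, $R\le\sqrt N$, and

$$J=\sum_{t\le n}E[(2-q_t/2)a_t]+C/2-E|Y-C|/2.\tag{14}$$

One policy accepts the first $n$ requests and then fills the load to within $1/2$ of $C$. It maximizes the first sum in (14). By the central limit theorem, it has $E|Y-C|=(1+o(1))\sqrt{n/(4\pi)}$.

Now take a policy of the kind in the theorem. By fixing its random choices, we may assume it is deterministic. During the first $n$ epochs, the payload index is determined by the number of reservations. Call such an epoch *blind* if, at the current count, the policy would accept both classes.

Every other such epoch reduces the first sum in (14) by at least $3/4$ in conditional expectation. If the expected number of these epochs exceeds $\sqrt n$, the loss is at least $\sqrt n/2$ for large $n$.

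Otherwise, at least $n-n^{3/4}$ epochs are blind with probability $1-o(1)$. Condition on the epochs that are not blind and on their classes. This determines all decisions, including those for class 3. The customers at blind epochs still show up independently with probability $3/4$.

The central limit theorem therefore gives $E|Y-C|\ge(1-o(1))\sqrt{3n/(8\pi)}$, whatever number of class 3 requests is accepted. By (14), the loss is $\Omega(\sqrt n)$. □

### A.3. *Proof of Theorem 3*

Let $k$ be a large even integer, and let $C=k^4/2$. Requests arrive deterministically, in the order of Table 1.

*Table 1.* The instance for Theorem 3. Each listed risk removes the reservation with probability $1/2$.

| Class | Requests | Net revenue | Cancellation risks |
|---|---|---|---|
| 1 | $k^4$ | 2 | just before class 3 begins |
| 2 | $k^2$ | 2 | just before class 4 begins; no-show |
| 3 | $405k^2$ | $1/4$ | no-show |
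| 4 | $3k$ | $1/4$ | none |

Each risk is a rate of $\ln2$ on one of three unit intervals. Thus $R\le3\sqrt N$ and $N\sim k^4$. It suffices to consider a deterministic load policy and to improve it by $\Omega(k)$ using the full history.

*Classes 1 and 2.* Accepting an extra such request, and otherwise acting as before, gains at least 1. We may therefore assume that at most $k$ of them are rejected. Their number is deterministic, because nothing random has yet occurred.

Let $X_1$ be the load just before the first request of class 3. By the central limit theorem, there is a constant $p_0>0$ such that both events

$$E_1=\{k^2\le C-X_1\le2k^2\},\qquad E_2=\{201k^2\le C-X_1\le202k^2\}$$

have probability at least $p_0$ for large $k$.

*Class 3.* Let $X_2$ be the load just after the last request of class 3. By Jensen's inequality, the policy's conditional profit from class 3 onward is at most

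$$(C-X_1)/2-|X_2-C|/2+3k/4 .$$

On $E_1\cup E_2$, one can instead fill the load to a point in $(C-1/2,\,C]$ and reject class 4. The variance of $Y$ is then at most $405k^2/4$, so this earns at least $(C-X_1)/2-6k$. The gain is at least $k$ whenever $|X_2-C|>16k$. We may therefore assume that both events $E_i'=E_i\cap\{|X_2-C|\le16k\}$ have probability at least $p_0/2$.

*Class 4.* When class 4 begins, let $X_3$ be the load, and let $j$ be the number of reservations with show-up probability $1/2$. For large $k$, we have $j\le6k^2$ on $E_1'$ and $j\ge400k^2$ on $E_2'$.

If $m\in[k^2-k,\,k^2]$ requests of class 2 were accepted, then

$$X_3=X_2+\tfrac12\big(\mathrm{Bin}(m,1/2)-m/2\big)\in\tfrac12\mathbb Z,$$

where the binomial variable is independent of the earlier history. By the local central limit theorem, there is a constant $p_1>0$ such that

$$P(E_i'\cap\{X_3=x\})\ge p_1/k\tag{15}$$

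for $i=1,2$ and every $x\in\frac12\mathbb Z\cap[C-5k,\,C-4k]$.

The final load $X_4$ chosen by the policy is a function of $X_3$ alone. Up to a constant, the conditional profit from a final load $v$ is

$$v/4-E(v-C+Z_j)^+,\qquad Z_j=\mathrm{Bin}(j,1/2)-j/2 .$$

Its right derivative is $1/4-P(Z_j\ge C-v)$. If $j\le6k^2$ and $v\le C-2k$, symmetry and Chebyshev's inequality make this at least $1/16$. If $j\ge400k^2$ and $v\ge C-4k$, it is at most $-1/20$, because each atom of $Z_j$ has mass at most $j^{-1/2}$.

Fix $x$ as in (15). If the policy responds with $X_4\le C-3k$, then accepting $k$ more requests gains at least $k/16$ on $E_1'$. Otherwise, accepting $k$ fewer gains at least $k/20$ on $E_2'$. Both changes are feasible. Summing over the $2k+1$ values of $x$ and using (15) gives a gain of at least $p_1k/10$. □
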